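# Two-Level Preconditioning of Linear Complexity for Triangular Elements of Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $-\nabla\cdot(a\nabla u)+bu=f$ be discretized by continuous piecewise polynomials of degree $p\ge2$ on $n$ plane triangles, so that the number of nodes is of order $N=np^2$. Suppose that $a>0$ and $b\ge0$ are constant on each triangle and that all angles are bounded away from $\pi$. We construct a preconditioner with bounded condition number. With it, the finite element equations, written in a suitable basis, are solved to relative accuracy $\tau$ in $O(N\log(2/\tau))$ operations of exact arithmetic, set-up included.

The constants depend only on the largest angle. They do not depend on the degree, the mesh size, the aspect ratios, the coefficient jumps or the size of $b/a$. The coarse level is a planar diagonally dominant matrix of order $O(n\log p)$, for which we use the solver of Koutis and Miller.

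**1. Introduction.** Consider a second order elliptic problem on a plane polygon, approximated by elements of degree $p$ on $n$ triangles, and put $N=np^2$. An iterative method is of optimal order if it gains one digit in $O(N)$ operations.

Axelsson and Gustafsson [2] split the finite element space into the piecewise linear functions and a complement. Their Theorems 4.1 and 5.1 bound the condition numbers of two block preconditioners in terms of a C-B-S constant $\gamma$ and the accuracy of the diagonal blocks. For fixed $p$ and angles between $\theta_0>0$ and $\pi/2$, this constant stays away from $1$ under mesh refinement. The bounds deteriorate, however, as $p$ grows and as $\theta_0\to0$. Later methods have condition numbers independent of $p$ on shape-regular meshes [15], [17], [19], but their work per node is not known to be bounded in $p$.

Here we bound both the condition number and the work per node. For piecewise constant scalar coefficients and angles at most $\theta<\pi$, the equations can be solved in $C(\theta)N$ operations per digit (Theorem 6.1 and Corollary 6.2). There is no factor $\log p$ or $\log n$, no minimum angle, and no restriction on the values of the coefficients. In particular, singularly perturbed problems on boundary layer meshes are covered. To our knowledge, a work estimate $O(N)$ uniform in $p$ is new even for the Laplace operator on shape-regular triangles.

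The construction rests on three observations.

(i) In collapsed coordinates $(r,t)$, the polynomials on a triangle are built from the spaces $\operatorname{span}\{r^l,\dots,r^p\}$. One basis serves all these spaces and gives band matrices.

(ii) Polynomials in $t$ have a redundant expansion which is stable in $L^2$ and $H^1$ and in which no term raises the degree. This splits an element problem into $O(p)$ independent band systems.

(iii) The edges carry only $O(N/p)$ unknowns. Hence a crude two-level method for them, with condition number about $p^{9/5}$, can be made accurate by an inner iteration at a cost $O(N)$.

The basis in (i) is a variant of the alternative orthogonal polynomials of Chelyshkov [10]. In (ii) we treat integrated Legendre coefficients as a grid function and expand it in wavelets, as was done for squares in [13] and [6]. We combine this with a one-sided reproducing formula in the spirit of Rychkov [18]. In (iii) we use polynomial acceleration as in [4], and we solve exactly along chains of strong couplings, as was done for linear elements in [3].

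We treat only two space dimensions, and we count operations in exact arithmetic.

**2. Preliminaries.** Let $\Omega$ be a bounded connected polygon with a conforming triangulation by $n$ triangles $T$. Let $\Gamma_1$ be a nonempty union of boundary edges, and let $V$ be the space of continuous piecewise polynomials of degree at most $p$, $p\ge2$, that vanish on $\Gamma_1$. Put

$$a(u,v)=\int_\Omega(\nabla u\cdot\mathbf a\nabla v+buv)\,dx,$$

where $\mathbf a(x)$ is a symmetric matrix. We assume that, for some $\Lambda\ge1$, each $T$ has two edge vectors $e,e'$ and known numbers $\omega_T>0$, $0<\varepsilon\le1$, $\beta\ge0$ such that

$$
\begin{gathered}
\omega_T[(e\cdot\xi)^2+\varepsilon(e'\cdot\xi)^2]\le|T|\,\xi\cdot\mathbf a(x)\xi\le\Lambda\omega_T[(e\cdot\xi)^2+\varepsilon(e'\cdot\xi)^2],\\
\omega_T\beta\le|T|\,b(x)\le\Lambda\omega_T\beta\qquad(x\in T,\ \xi\in\mathbf R^2).
\end{gathered}\tag{2.1}
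$$

The numbers $\omega_T,\varepsilon,\beta$ may vary arbitrarily from triangle to triangle. Examples are given in Section 6.

We write $X\lesssim Y$ or $X=O(Y)$ if $X\le CY$, and $X\lessapprox Y$ if $X\le C(1+\log p)^CY$, where $C$ is an absolute constant. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$. A quadratic form and its matrix have the same name. We use freely that a linear algorithm can be transposed at the same order of cost.

*Collapsed Coordinates.* Call $e$ the base of $T$ and the other two edges its sides. Let $x_0$ be the vertex opposite to the base and $\mathbf m$ the vector from $x_0$ to the midpoint of the base. Put

$$x=x_0+r(\mathbf m+te/2),\qquad0\le r\le1,\quad-1\le t\le1,\qquad D=r\,\partial/\partial r.$$

Then $dx=|T|\,r\,dr\,dt$, $u_t=\frac12r\,e\cdot\nabla u$ and $Du-tu_t=r\,\mathbf m\cdot\nabla u$. Define

$$\|w\|^2=\int_0^1w^2\frac{dr}r,\qquad H(w)^2=\varepsilon\|Dw\|^2+\beta\|rw\|^2,\qquad E_T(u)=\int_{-1}^1\big(\|u_t\|^2+H(u)^2\big)dt.$$

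Since $e'=\pm\mathbf m\pm e/2$ and $\varepsilon\le1$, (2.1) gives

$$\sum_T\omega_TE_T(u)\lesssim a(u,u)\lesssim\Lambda\sum_T\omega_TE_T(u).\tag{2.2}$$

Let $\|\cdot\|_{\hat T}$ be the $L^2$ norm after an affine map onto a fixed reference triangle. For $u$ of degree at most $p$ we have the standard inequalities (see [20], and [5] for the last one)

$$
\begin{gathered}
\|\nabla u\|_{\hat T}+\max|u|\lesssim p^2\|u\|_{\hat T},\qquad\|u\|_{\partial\hat T}\lesssim p\|u\|_{\hat T},\\
\|u\|_{\partial\hat T}^2\lesssim\|u\|_{\hat T}^2+\|u\|_{\hat T}\|\nabla u\|_{\hat T},\qquad(\operatorname{osc}u)^2\lesssim(1+\log p)\|\nabla u\|^2_{\hat T}.
\end{gathered}\tag{2.3}
$$

Let $L_l$ be the Legendre polynomials, and put $\Phi_0=1$, $\Phi_1=t$, and $\Phi_l=L_l-L_{l-2}$ for $l\ge2$. We write $|\cdot|_2$ for the $L^2$ norm on a parameter interval. Since $\Phi_l'=(2l-1)L_{l-1}$, a polynomial $v=\sum c_l\Phi_l$ satisfies

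$$|v|_2^2=2\sum_{l\ge0}\frac{(c_l-c_{l+2})^2}{2l+1},\qquad|v'|_2^2=2\sum_{l\ge1}(2l-1)c_l^2.\tag{2.4}$$

The space $P_p(T)$ of polynomials of degree at most $p$ is spanned by $r^kt^l$, $0\le l\le k\le p$. Hence it consists of the functions

$$u=\sum_{l=0}^pu_l(r)\Phi_l(t),\qquad u_l\in X_l:=\operatorname{span}\{r^l,\dots,r^p\}.\tag{2.5}$$

The traces on the sides are $f_\pm=u_0\pm u_1$, and the trace on the base is $g=\sum u_l(1)\Phi_l$. In the variable $r$ we use the basis

$$\Theta_k(r)=\sum_{m=k}^p\frac{(-1)^m(m+p+2)!}{(m+k+3)!\,(m-k)!\,(p-m)!}\,r^m,\qquad0\le k\le p.$$

Clearly $\Theta_l,\dots,\Theta_p$ is a basis of $X_l$.

**LEMMA 2.1.** (a) *We have $\Theta_k(1)=0$ for $k<p$. The matrices of $H(w)^2$ on $X_0$ and of $\|w\|^2$ on $X_1$ vanish for $|k-k'|>3$, and they can be computed in $O(p^2)$ operations.*

(b) *Conversion between the bases $\Theta_k(r)$ and $\Phi_l(2r-1)$ takes $\lessapprox p$ operations in either direction.*

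(c) *If $\mathbf a$ and $b$ are constant on $T$, the element matrix in the basis $\Theta_k\Phi_l$, $l\le k$, has $O(1)$ entries per row and can be computed in $O(p^2)$ operations.*

*Proof.* For $k<p$, the quotient $(m+p+2)!/(m+k+3)!=\prod_{j=k+4}^{p+2}(m+j)$ is a polynomial in $m$ of degree $p-k-1$. A sum $\sum_m(-1)^mq(m)/((m-k)!(p-m)!)$ is a multiple of the $(p-k)$th difference of $q$. Hence

$$\Theta_k(1)=0,\qquad\int_0^1\Theta_k\,r^j\frac{dr}r=0\quad(k+4\le j\le p+2).$$

By partial integration the same moments of $D\Theta_k$ vanish. So $\Theta_k$ and $D\Theta_k$ are orthogonal to $w$, $Dw$ and $r^2w$ for all $w\in X_{k+4}$. Each remaining entry is a combination of $O(1)$ moments, and each moment is a sum of $O(p)$ terms. This proves (a). Part (c) follows because $\Phi_l$, $\Phi_l'$ and $t\Phi_l'$ are combinations of $L_{l-2},L_{l-1},L_l$.

For (b) we use the result of [8]: for any family of orthogonal polynomials, conversion to and from the monomials in degree $p$ costs $O(\log p)$ multiplications of polynomials of degree $p$, hence $\lessapprox p$ operations. This covers the passage between the $\Phi_l$ and the monomials. Rodrigues' formula for the Jacobi polynomials gives, for $m\ge k$,

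$$\int_0^1s^mP_k^{(1,1)}(2s-1)\,s(1-s)\,ds=\frac{(k+1)\,m!\,(m+1)!}{(m-k)!\,(m+k+3)!}.$$

Thus, up to two diagonal scalings, the coefficient matrix of the $\Theta_k$ is the transpose of the conversion from monomials to these Jacobi polynomials. So [8] applies to it and to its inverse. □

The next lemma is the main tool. Property (c) is what makes it usable on a triangle.

**LEMMA 2.2.** *There are $O(p)$ polynomials $\psi_\alpha=\sum_{l\le l_\alpha}\psi_{\alpha l}\Phi_l$ with $l_\alpha\le p$, weights $\mu_\alpha\ge1$, and linear functionals $\lambda_\alpha$ with the following properties. For $\alpha=0,\dots,p$ we have $\psi_\alpha=\Phi_\alpha$, $l_\alpha=\alpha$ and $\mu_\alpha=\alpha+1$. For all $\alpha\ne0$ we have $l_\alpha\ge1$. Moreover:*

(a) *For all numbers $y_\alpha$,*

$$\Big|\sum y_\alpha\psi_\alpha\Big|_2^2\lesssim\sum\mu_\alpha^{-1}y_\alpha^2,\qquad\Big|\sum y_\alpha\psi_\alpha'\Big|_2^2\lesssim\sum_{\alpha\ne0}\mu_\alpha y_\alpha^2.$$

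(b) *If $\deg v\le p$, then $v=\sum\lambda_\alpha(v)\psi_\alpha$, and for $y_\alpha=\lambda_\alpha(v)$ both inequalities in* (a) *can be reversed.*

(c) *If $\deg v<l_\alpha$, then $\lambda_\alpha(v)=0$.*

(d) *The coefficients of $\sum y_\alpha\psi_\alpha$ in the basis $\Phi_l$ can be computed in $O(p)$ operations. If $K_\alpha$ is the smallest interval containing $\{l:\psi_{\alpha l}\ne0\}$, then each $l$ lies in $O(\log p)$ of the $K_\alpha$.*

*Proof.* Even and odd polynomials are orthogonal in both forms (2.4). We therefore treat the two parities separately and let $l$ run through one of them.

Put $x_l=l(l-1)/2$, so that $x_{l+2}-x_l=2l+1$. For $v=\sum c_l\Phi_l$, let $c(x)$ be the piecewise linear function with $c(x_l)=c_l$, extended evenly to $\mathbf R$. Assume for now that $v$ has mean zero, so that $c_0=c_2$ in the even case. Then (2.4) gives

$$\int_{\mathbf R}c'^2=|v|_2^2,\qquad\int_{\mathbf R}c^2\lesssim\sum(l+1)c_l^2\lesssim|v'|_2^2.\tag{2.6}$$

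*Step 1: Bessel's inequality.* Write $\vartheta_{ji}(x)=\vartheta(2^{-j}x-i)$ for $j,i\in\mathbf Z$. Suppose that $\vartheta$ has compact support, bounded variation and integral zero. Then the functions $2^{-j/2}\vartheta_{ji}$ have a bounded Gram matrix.

Indeed, for $j\le j'$ an entry is at most a constant times $2^{(j-j')/2}$ times the oscillation of $\vartheta_{j'i'}$ on the support of $\vartheta_{ji}$. These oscillations have bounded sums over $i$ and over $i'$, so the absolute row sums are bounded.

*Step 2: a one-sided expansion.* Let $\phi(x)=\max(0,1-|x|)$ and $m_{ji}=2^{-j}\int c\,\phi_{ji}$, and put

$$Q_jc=\frac16\sum_i(35m_{j,i+2}-46m_{j,i+3}+17m_{j,i+4})\,\phi_{ji}.$$

The operator $Q_j$ preserves integrals and reproduces linear functions. Write $(Q_j-Q_{j+1})c=\sum_id_{ji}\phi_{ji}$. Then $\sum_id_{ji}=0$, and $d_{ji}$ depends only on the values of $c$ in $2^j[i+1,i+11]$. Hence

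$$y_{ji}:=\sum_{i'\ge i}d_{ji'}=-\sum_{i'<i}d_{ji'}=2^{-j}\int c\,\vartheta_{ji},$$

where $\vartheta$ is one of two fixed piecewise linear functions supported in $[1,10]$, according to the parity of $i$.

We claim that $\vartheta$ annihilates linear functions. For linear $c$ all $d_{0i}$ vanish. For $c=x^2$, the value of $Q_0c$ at $i$ is $i^2-\frac16$, while that of $Q_1c$ is $i^2-\frac23$ for even $i$ and $i^2+\frac13$ for odd $i$. So $d_{0i}=(-1)^i/2$. Thus $y_{0i}-y_{0,i+2}=d_{0i}+d_{0,i+1}$ vanishes for every quadratic $c$. In other words, $y_{0i}$ annihilates $c-c(\cdot+2)$, which is an arbitrary linear function.

Step 1 therefore applies both to $\vartheta$ and to its primitive. With a partial integration for the second estimate, we obtain

$$\sum2^jy_{ji}^2\lesssim\int c^2,\qquad\sum2^{-j}y_{ji}^2\lesssim\int c'^2.\tag{2.7}$$

Now $Q_jc\to c$ uniformly as $j\to-\infty$, and $Q_jc=0$ on $[0,\infty)$ for large $j$. With $\chi(x)=\phi(x)-\phi(x+1)$, summation by parts gives

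$$c(x)=\sum_j\sum_{i\ge0}y_{ji}\,\chi_{ji}(x),\qquad x\ge0.\tag{2.8}$$

The function $\chi_{ji}$ vanishes outside $2^j(i-2,i+1)$, and its coefficient depends only on values of $c$ to the right of this interval.

*Step 3: the polynomials.* Call $(j,i)$ resolved if $j\ge0$ and $0\le i\le2^j$. For a resolved pair $\alpha=(j,i)$ put

$$\psi_\alpha=\sum_l\chi_{ji}(x_l)\Phi_l,\qquad\mu_\alpha=2^j,\qquad\lambda_\alpha(v)=y_{ji},$$

and let $l_\alpha$ be the largest $l$ with $x_l<2^j(i+1)$. We keep those pairs for which $l_\alpha\le p$ and $\psi_\alpha\ne0$, and we add the $\Phi_l$, $l\le p$. The number of pairs is at most $\sum_{j\ge0}\min(2^j+1,2^{-j}x_{p+2})=O(p)$.

Let $\tilde c$ be any finite combination of resolved $\chi_{ji}$. Those of level $j$ vanish for $x\ge2\cdot4^j$. So for $l\ge2$, only levels with $2^j\ge l/4$ contribute on $x\ge x_l/2$. Hence $\tilde c$ is linear on a dyadic interval containing $x_l$ whose length is the largest power of two not exceeding $\max(1,l/8)$. These intervals have bounded overlap, and so

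$$\sum_l(l+1)\,\tilde c(x_l)^2\lesssim\int\tilde c^{\,2}.\tag{2.9}$$

Also, piecewise linear interpolation does not increase $\int\tilde c'^2$. Thus (2.4), (2.9) and Step 1, applied to $\chi$ and $\chi'$, prove (a) for the resolved members. For the members $\Phi_l$, (a) is immediate from (2.4).

*Step 4: the remainder.* Now let $\tilde c$ be the resolved part of (2.8), and put $\lambda_l(v)=c_l-\tilde c(x_l)$. By Step 2, a resolved $\lambda_\alpha(v)$ depends only on the $c_l$ with $l\ge l_\alpha$. Since $\psi_{\alpha l}\ne0$ implies $l\le l_\alpha$, the number $\lambda_l(v)$ depends only on $c_l,c_{l+2},\dots$. This gives (c) and the expansion in (b).

The estimates in (b) for the resolved members are (2.6) and (2.7). Together with (2.9) and Step 1, they also give $\sum(l+1)\lambda_l(v)^2\lesssim|v'|_2^2$.

For the remaining estimate, note that $\lambda_l(v)$ is the sum of the unresolved terms of (2.8) at $x_l$. If such a term is nonzero there and $j\ge0$, then $x_l>2^j(i-2)\ge2^j(2^j-1)$. Hence $2^j\le l+1$ in all cases. Each level has at most three such terms, so Cauchy's inequality yields

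$$\lambda_l(v)^2\lesssim(l+1)\sum2^{-j}y_{ji}^2,$$

summed over the unresolved pairs with $\chi_{ji}(x_l)\ne0$. The support of such a $\chi_{ji}$ has length at most $3(l+1)$, so each pair occurs for $O(1)$ values of $l$. Therefore $\sum\lambda_l(v)^2/(l+1)\lesssim|v|_2^2$.

If $v$ has mean $\bar v\ne0$, we expand $v-\bar v$ and add $\bar v$ to $\lambda_0(v)$. This alters only $c_0$ and preserves (b) and (c). Every $\lambda_\alpha$ with $\alpha\ne0$ now annihilates constants, so we may raise $l_\alpha$ to $1$ if it was $0$.

*Step 5: the cost.* The sum of the levels $\ge j$ is linear between the multiples of $2^j$. Its values at these points, up to $\min(2\cdot4^j,x_{p+2})$, follow from those for $j+1$ in $O(1)$ operations each. This makes $O(p)$ operations in all. At $x_l$ we evaluate the sum belonging to the least $j\ge0$ with $x_l<2\cdot4^j$, since the lower levels vanish there. Finally, there are $O(\log p)$ levels, and on each of them the supports have bounded overlap. This proves (d). □

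**3. Preconditioned Iterative Methods.** Let $Z$ be the space of traces of $V$ on the union of the edges. We parametrize each edge by $s\in[0,1]$. A trace is represented by its vertex values and by the coefficients of $\Phi_l(2s-1)$, $2\le l\le p$, on each edge.

A function $u\in V$ is represented by its trace and by the coefficients of $\Theta_k\Phi_l$, $2\le l\le k<p$, on each triangle. The other local coefficients follow from the trace by Lemma 2.1(b). In these unknowns the finite element equations read $\mathcal A\mathbf u=\mathbf f$. For piecewise constant coefficients, a product with $\mathcal A$ costs $O(N)$ operations by Lemma 2.1.

We need two known facts. The first is the fictitious space lemma [16]. Let $F$ be positive definite and $R$ surjective. Then $(RF^{-1}R^t)^{-1}$ is the matrix of the form $u\mapsto\min\{F(w):Rw=u\}$. So if $M(Rw)\le c_0F(w)$ for all $w$, and every $u$ has a preimage with $F(w)\le c_1M(u)$, then

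$$c_1^{-1}M^{-1}\le RF^{-1}R^t\le c_0M^{-1}.\tag{3.1}$$

The second concerns the Chebyshev iteration. Let $c_1^{-1}M^{-1}\le G\le c_0M^{-1}$, and let $\nu=\lceil(c_0c_1)^{1/2}\rceil$. Then $\nu$ steps for $Mx=\mathbf r$, preconditioned by $G$ and started from zero, produce $G_\nu\mathbf r$ with a symmetric matrix $G_\nu$. They reduce the energy norm of the error by a factor at most $2e^{-2}$, so

$$\tfrac12M^{-1}\le G_\nu\le\tfrac32M^{-1}.\tag{3.2}$$

**4. Diagonal Block Preconditioning on a Triangle.** Let $W_T$ be the space of families $w=(w_\alpha)$ with $w_\alpha\in X_{l_\alpha}$. Put

$$R_Tw=\sum_\alpha w_\alpha(r)\psi_\alpha(t),\qquad F_T(w)=\sum_\alpha F_\alpha(w_\alpha),$$

$$F_0(w)=H(w)^2,\qquad F_\alpha(w)=\mu_\alpha\|w\|^2+\mu_\alpha^{-1}H(w)^2\quad(\alpha\ne0).$$

By Lemma 2.1, $F_T$ is block diagonal with $O(p)$ band blocks of order at most $p+1$.

**THEOREM 4.1.** *The map $R_T$ takes $W_T$ onto $P_p(T)$, and $E_T(R_Tw)\lesssim F_T(w)$. Every $u\in P_p(T)$ has a preimage with $F_T(w)\lesssim E_T(u)$.*

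*Proof.* The range lies in $P_p(T)$ because $\deg\psi_\alpha\le l_\alpha$. For fixed $r$, apply the second inequality of Lemma 2.2(a) to the numbers $w_\alpha(r)$, and the first to $Dw_\alpha(r)$ and to $rw_\alpha(r)$. Integration against $dr/r$ gives the upper bound.

Conversely, write $u=\sum_kr^kv_k(t)$ with $\deg v_k\le k$, and put

$$w_\alpha(r)=\lambda_\alpha(u(r,\cdot))=\sum_kr^k\lambda_\alpha(v_k).$$

By Lemma 2.2(c), $w_\alpha\in X_{l_\alpha}$. The functionals $\lambda_\alpha$ commute with $D$ and with multiplication by $r$. Hence Lemma 2.2(b), integrated in the same way, gives $R_Tw=u$ and $F_T(w)\lesssim E_T(u)$. □

For a trace $z$ on $\partial T$, let $S_T(z)$ be the minimum of $E_T(u)$ over $u\in P_p(T)$ with trace $z$. Let $\tilde S_T(z)$ be the minimum of $F_T(w)$ over those $w$ for which $R_Tw$ has trace $z$, and let $\mathcal E_Tz$ be the minimizer. By Theorem 4.1,

$$\tilde S_T(z)\simeq S_T(z).\tag{4.1}$$

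Let $F_T^\circ$ be the restriction of $F_T$ to the families for which $R_Tw$ has zero trace.

**LEMMA 4.2.** *After a set-up of $O(p^2)$ operations, $\tilde S_T$ can be applied in $\lessapprox p$ operations, and each of $R_T$, $\mathcal E_T$, $(F_T^\circ)^{-1}$ in $O(p^2)$ operations.*

*Proof.* For $R_T$ we use Lemma 2.2(d) once for each $\Theta_k$.

Call $\alpha$ a boundary index if $\psi_{\alpha0}\ne0$ or $\psi_{\alpha1}\ne0$, and an inner index otherwise. There are $O(\log p)$ boundary indices. If $g=\sum g_l\Phi_l$, the trace conditions are

$$\sum_\alpha\psi_{\alpha0}w_\alpha=\frac{f_++f_-}2,\qquad\sum_\alpha\psi_{\alpha1}w_\alpha=\frac{f_+-f_-}2,\qquad\sum_\alpha\psi_{\alpha l}w_\alpha(1)=g_l\quad(l\ge2).\tag{4.2}$$

An inner $w_\alpha$ enters only through $y_\alpha=w_\alpha(1)$. At the minimum, therefore, $w_\alpha=y_\alpha\rho_\alpha$, where $\rho_\alpha\in X_{l_\alpha}$ minimizes $F_\alpha$ subject to $\rho_\alpha(1)=1$. All the $\rho_\alpha$ and $F_\alpha(\rho_\alpha)$ are found from band systems in $O(p^2)$ operations.

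We solve (4.2) for $w_0,w_1,y_2,\dots,y_p$. This leaves an unconstrained positive definite problem in $O(p\log p)$ unknowns, namely the other $y_\alpha$ and the $\Theta$-coefficients of the other boundary $w_\alpha$. We assemble it in the following order. First, for $k=0,\dots,p$, we take the entries $(k,k')$ and $(k',k)$, $k'\le k$, of the boundary blocks $F_\alpha$. Then, for $l=2,\dots,p$, we take the terms $F_\alpha(\rho_\alpha)y_\alpha^2$ for which $K_\alpha$ begins at $l$.

A coefficient of $\Theta_k$, $k<p$, occurs only in four consecutive steps. There are $O(\log p)$ coefficients of $\Theta_p$. An inner $y_\alpha$ occurs only in the steps $l\in K_\alpha$. Eliminating each unknown after its last occurrence thus gives a front of size $O(\log p)$, and both factorization and solution cost $\lessapprox p$ operations.

The vector $\tilde S_Tz$ is half the gradient of the form with respect to the data, taken at the minimizer. It is obtained at the same cost. The data $f_\pm$ and the gradient are converted between the two bases by Lemma 2.1(b). Writing out the products $y_\alpha\rho_\alpha$ gives $\mathcal E_Tz$ in $O(p^2)$ operations.

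To apply $(F_T^\circ)^{-1}$, we first solve the band systems on the larger space $\{w\in W_T:w_0\in X_1\}$, on which $F_T$ is positive definite. We then subtract $\mathcal E_T$ of the trace of the result. This gives the solution, because the range of $\mathcal E_T$ is $F_T$-orthogonal to the families with zero trace. □

**5. Two-Level Preconditioning on the Edges.** Let $\tilde S=\sum\omega_T\tilde S_T$ on $Z$. A product with $\tilde S$ costs $\lessapprox np$ operations. We need an equally cheap preconditioner whose condition number is smaller than $p^2$ by a power of $p$.

*The Coarse Space.* Let $J\ge0$ be the largest integer with $2^{J+1}-1\le p/2$. For $0\le j\le J$ put

$$\eta_j(s)=(1-s)\Big(\frac{\sin2^j\theta}{2^j\sin\theta}\Big)^4,\qquad s=\sin^2\theta.$$

This is a polynomial of degree at most $p/2$ with $\eta_j(0)=1$. Using Markov's inequality for the square of the quotient, we find

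$$0\le\eta_j\le(1-s)\min\{1,(4^js)^{-2}\},\qquad|\eta_j'|\lesssim\min\{4^j,s^{-1}\}.\tag{5.1}$$

Let $m=2J+1$, and define

$$\varphi_0=\eta_J,\qquad\varphi_i=\eta_{J-i}-\eta_{J-i+1}\quad(1\le i\le J),\qquad\varphi_{m-i}(s)=\varphi_i(1-s).$$

These functions sum to $1$. Only $\varphi_0$ is nonzero at $s=0$, and only $\varphi_m$ at $s=1$.

The points $\frac124^{-j}$, $0\le j\le J$, and their mirror images divide $[0,1]$ into consecutive intervals $I_0,\dots,I_m$, with midpoints $s_i$ and lengths $d_i$. Note that $m\lessapprox1$ and $d_0=d_m\simeq p^{-2}$. By the nodal values of a polynomial $z$ we mean $\zeta_0=z(0)$, $\zeta_m=z(1)$, and the means $\zeta_i$ of $z$ over $I_i$ for $0<i<m$. The construction does not depend on the orientation of the edge. Put

$$[\zeta]_q^2=\sum_{i=0}^ms_i^qd_i\zeta_i^2,\qquad[\partial\zeta]_q^2=\sum_{i=1}^m\frac{s_i^q}{d_i}(\zeta_i-\zeta_{i-1})^2,\qquad\langle\zeta\rangle^2=\sum_{i=1}^m(\zeta_i-\zeta_{i-1})^2.$$

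**LEMMA 5.1.** *If $z=\sum\zeta_i\varphi_i$, then*

$$\int_0^1s^qz^2\lessapprox[\zeta]_q^2\quad(q=-1,0,1),\qquad\int_0^1s^qz'^2\lessapprox[\partial\zeta]_q^2\quad(q=0,1),\qquad\operatorname{osc}z\lessapprox\langle\zeta\rangle.$$

*If instead $z$ is any polynomial of degree at most $p$ and $\zeta$ holds its nodal values, the reverse inequalities are valid. For $q=-1$ we assume in both cases that $\zeta_0=0$.*

*Proof.* By (5.1), $\int s^q\varphi_i^2\lesssim s_i^qd_i$, except for $q=-1$, $i=0$. For $q=-1$ and $1\le i\le J$ we use here that $|\varphi_i|\lesssim4^{J-i}s$. Cauchy's inequality over $m+1$ terms gives the first estimate.

For the other two, write $z=\zeta_0+\sum_{i\ge1}(\zeta_i-\zeta_{i-1})\bar\varphi_i$, where $\bar\varphi_i=\varphi_i+\dots+\varphi_m$. This function equals $1-\eta_j(s)$ for $i\le J$ and $\eta_j(1-s)$ for $i>J$, with $4^{-j}\simeq d_i$. By (5.1), $0\le\bar\varphi_i\le1$ and $\int s^q\bar\varphi_i'^2\lessapprox s_i^q/d_i$.

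For the reverse inequalities, note that $s\simeq s_i$ on $I_i$ if $i\ge1$, and that neighboring intervals have comparable lengths. The terms $\zeta_i^2$, $0<i<m$, and $(\zeta_i-\zeta_{i-1})^2$, $i\ge2$, are therefore bounded by Cauchy's inequality on $I_i$ and on $I_{i-1}\cup I_i$.

The terms $\zeta_0^2$ and $(\zeta_1-\zeta_0)^2$ are bounded by the inverse inequality $\max v^2\lesssim p^{2+2q}\int_0^1s^qv^2$, $q=0,1$, with $v=z$ and $v=z'$. For $\zeta_m^2$ we use $z(1)^2\lesssim p^2\int_{1/2}^1z^2$. Finally, $|\zeta_i-\zeta_{i-1}|\le\operatorname{osc}z$. □

A coarse vector $\zeta$ consists of such values on all edges, shared at the vertices and zero on $\Gamma_1$. Let $P\zeta\in Z$ equal $\sum\zeta_i\varphi_i$ on each edge. Let $Z_2\subset Z$ be the space of traces that vanish at all vertices.

*The Two Blocks.* On each triangle we define a form $A_T$ for coarse vectors and a form $B_T$ on $Z_2$. Put

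$$\sigma=(\varepsilon p^4+\beta)^{1/2},\qquad\delta=p^{-9/5},\qquad Q(z)=\|f_+-f_-\|^2+H(f_+)^2+H(f_-)^2.$$

Let $\zeta^\pm$ be the parts of $\zeta$ on the sides, with $s=r$, and $\zeta^0$ the part on the base. If $\sigma\le p^{8/5}$, we say that $T$ is of the first kind and put

$$
\begin{aligned}
A_T(\zeta)&=[\zeta^+-\zeta^-]_{-1}^2+\sum_\pm\big(\varepsilon[\partial\zeta^\pm]_1^2+\beta[\zeta^\pm]_1^2\big)+\delta[\partial\zeta^0]_0^2+(\varepsilon/\delta+\beta\delta)\langle\zeta^0\rangle^2,\\
B_T(z)&=Q(z)+p^{-1}|g'|_2^2+(\varepsilon p+\beta/p)|g|_2^2.
\end{aligned}
$$

Otherwise $T$ is of the second kind. With $\beta^*=\min(\beta,p^2)+\beta/p$ and sums over the three edges, we then put

$$A_T(\zeta)=\sum\big(p\langle\zeta\rangle^2+\beta^*[\zeta]_0^2\big),\qquad B_T(z)=\sum\big(p^{-1}|z'|_2^2+(p+\beta/p)|z|_2^2\big).$$

Let $A=\sum\omega_TA_T$ and $B=\sum\omega_TB_T$. Both are positive definite, since $\varepsilon>0$, $\Omega$ is connected and $\Gamma_1\ne\emptyset$. With $B^{-1}$ acting on $Z_2$, define

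$$G=PA^{-1}P^t+B^{-1}.$$

**THEOREM 5.2.** *We have $p^{-9/5}\tilde S^{-1}\lessapprox G\lessapprox\tilde S^{-1}$.*

*Proof.* We apply (3.1) to the map $(\zeta,z_2)\mapsto P\zeta+z_2$. By (4.1), two statements on each triangle suffice. The first is

$$S_T(P\zeta)\lessapprox A_T(\zeta),\qquad S_T(z_2)\lessapprox B_T(z_2)\tag{5.2}$$

for all $\zeta$ and all $z_2\in Z_2$. The second concerns $u\in P_p(T)$ with trace $z$. If $\zeta$ holds the nodal values of $z$ and $z_2=z-P\zeta$, it states that

$$A_T(\zeta)+B_T(z_2)\lessapprox p^{9/5}E_T(u).\tag{5.3}$$

By Lemma 5.1, the map $z\mapsto z_2$ has norm $\lessapprox1$ in each of the five integral norms of that lemma. It annihilates constants, so $|z_2|_2\lessapprox\operatorname{osc}z$ on each edge as well.

*Triangles of the first kind.* Let $g^\circ$ be $g$ minus its linear interpolant. If $\rho\in X_l$, $\rho(1)=1$ and $\deg g\le l$, then

$$\tfrac12(1+t)f_+(r)+\tfrac12(1-t)f_-(r)+\rho(r)g^\circ(t)$$

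belongs to $P_p(T)$ and has the traces $f_\pm,g$. Its energy is at most a constant times

$$Q(z)+\|\rho\|^2|g'|_2^2+(\varepsilon\|D\rho\|^2+\beta\|\rho\|^2)\,|g^\circ|_2^2.\tag{5.4}$$

For $z_2$ we take $\rho=r^p$. Then $g^\circ=g$, $\|\rho\|^2=1/(2p)$ and $\|D\rho\|^2=p/2$.

For $P\zeta$, which has degree at most $p/2$, we take $\rho=r^{\lceil p/2\rceil}\eta_j(1-r)$ with $4^{-j}\simeq\delta$. By (5.1), $\|\rho\|^2\lesssim\delta$ and $\|D\rho\|^2\lesssim p^2\delta+\delta^{-1}\lesssim\delta^{-1}$. Since $|g^\circ|_2\lesssim\operatorname{osc}g$, Lemma 5.1 gives (5.2).

To prove (5.3), write $E=E_T(u)$. We have $u_t=rv$ with $v\in P_{p-1}(T)$ and $\|v\|_{\hat T}^2\lesssim E$. Since $Du_t=r(v+Dv)$, (2.3) gives $\int H(u_t)^2dt\lesssim\sigma^2E$. Moreover, $\|f_+-f_-\|^2\le2E$, and

$$H(f_\pm)^2\le\frac12\int_{-1}^1H(u)^2dt+2\int_{-1}^1H(u)H(u_t)\,dt.$$

Hence $Q(z)\lesssim(1+\sigma)E$. From (2.3) we also get

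$$|g'|_2^2\lesssim p^2E,\qquad\beta|g|_2^2\lesssim p^2E,\qquad\varepsilon(\operatorname{osc}g)^2\lessapprox E.$$

Since $(\operatorname{osc}g)^2\lesssim|g|_2|g'|_2$, the first two of these give $\beta(\operatorname{osc}g)^2\lesssim\sigma p^2E$. Lemma 5.1 now yields

$$
\begin{aligned}
A_T(\zeta)&\lessapprox Q(z)+\delta|g'|_2^2+(\varepsilon/\delta+\beta\delta)(\operatorname{osc}g)^2\lessapprox(1+\sigma+\delta p^2+\delta^{-1}+\delta\sigma p^2)E,\\
B_T(z_2)&\lessapprox Q(z)+p^{-1}|g'|_2^2+\varepsilon p(\operatorname{osc}g)^2+\beta p^{-1}|g|_2^2\lessapprox(\sigma+p)E.
\end{aligned}
$$

As $\sigma\le p^{8/5}$ and $\delta=p^{-9/5}$, this proves (5.3).

*Triangles of the second kind.* Put $E^*(u)=\|\nabla u\|_{\hat T}^2+\beta\|u\|_{\hat T}^2$. Either $\varepsilon\ge\frac12p^{-4/5}$ or $\beta\ge\frac12p^{16/5}$. Using the first inequality of (2.3) in the latter case, we obtain

$$E_T(u)\lesssim E^*(u)\lesssim p^{4/5}E_T(u).\tag{5.5}$$

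Up to constants, $E^*$ does not depend on which edge is the base. A polynomial $g$ on one edge that vanishes at its ends can therefore be extended by $r^pg(t)$, with that edge as base. This extension vanishes on the other edges, and $E^*\lesssim p^{-1}|g'|_2^2+(p+\beta/p)|g|_2^2$. The second part of (5.2) follows.

We extend each $\varphi_i$, $0<i<m$, in the same way. The coarse function of a vertex is extended by $\eta_J(r)$, with $x_0$ at that vertex. By (5.1) and $d_i\gtrsim p^{-2}$, each of these extensions has $E^*\lessapprox p+\beta d_i/p$. Hence, for every constant $c$,

$$S_T(P\zeta)\lessapprox\beta c^2+\sum_i(p+\beta d_i/p)(\zeta_i-c)^2,$$

where the sum runs over all nodes on $\partial T$. Let $\zeta_*$ be the value at a node with $d_i\simeq1$. Then $\beta^*\zeta_*^2\lesssim A_T(\zeta)$, and $p\sum(\zeta_i-\zeta_*)^2\lessapprox A_T(\zeta)$. If $\beta\le p^2$, we choose $c=\zeta_*$. If $\beta>p^2$, we choose $c=0$ and use $p\le\beta/p\le\beta^*$. In both cases the first part of (5.2) follows.

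Finally, let $u\in P_p(T)$. On each edge, (2.3) gives

$$|z'|_2^2+\beta|z|_2^2\lesssim p^2E^*(u),\qquad(\operatorname{osc}z)^2\lessapprox E^*(u),\qquad\beta|z|_2^2\lesssim(1+\beta^{1/2})E^*(u).$$

The last inequality implies $\min(\beta,p^2)|z|_2^2\lesssim pE^*(u)$. By Lemma 5.1, $A_T(\zeta)+B_T(z_2)\lessapprox pE^*(u)$, and (5.5) gives (5.3). □

**LEMMA 5.3.** *The matrix $A$ has order $O(n\log p)$. It is diagonally dominant, its off-diagonal entries are nonpositive, and its graph is planar. The matrix $B$ can be factorized in $O(N)$ operations, after which a system with $B$ costs $\lessapprox np$ operations.*

*Proof.* The form $A$ is a nonnegative combination of squares of unknowns and of differences of two unknowns. The differences join consecutive nodes of an edge, or corresponding nodes on the two sides of a triangle. The latter connections are nested and can be drawn inside the triangle without crossings.

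In $B$, two edges are coupled only if they are the sides of a triangle of the first kind. An edge lies in at most two triangles, so the edges fall into disjoint chains and cycles. Entries belonging to $\Phi_l$ and $\Phi_{l'}$ vanish for $|l-l'|>3$, by the orthogonality of the Legendre polynomials. For the weight $1/r$ we use here that $\Phi_l(2r-1)/r$ is a polynomial of degree $l-1$. The one-dimensional integrals are computed once, in $O(p^2)$ operations.

Number the edges of a cycle alternately in its two directions. A chain or cycle of $k$ edges then gives a $k\times(p-1)$ grid with a stencil of bounded width. On a $q\times q$ grid of this kind, nested dissection [11] takes $O(q^3)$ operations and produces $O(q^2\log2q)$ entries. We cut our grid into squares of side $q=\min(k,p-1)$ and eliminate the separators between them last, in their natural order. This takes $O(kpq)=O(kp^2)$ operations and produces $O(kp\log p)$ entries. There are at most $3n$ edges, and the lemma follows. □

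**6. Full Block Factorization and Work Estimates.** Let $W$ be the space of families $(w^T)$, $w^T\in W_T$, for which the polynomials $R_Tw^T$ form a function $Rw\in V$. Let $F=\sum\omega_TF_T$, and let $F^\circ$ be its restriction to the families with zero trace. Let $\mathcal E:Z\to W$ be given by the maps $\mathcal E_T$.

We apply (3.2) with $M=\tilde S$ and the bounds of Theorem 5.2, so that $\nu\lessapprox p^{9/10}$. The preconditioner $\mathcal C$ is defined by

$$\mathcal C^{-1}=R\,\big[(F^\circ)^{-1}+\mathcal E\,G_\nu\,\mathcal E^t\big]\,R^t.$$

**THEOREM 6.1.** *Let $p\ge2$, and assume that* (2.1) *holds on a plane triangulation. Then*

$$\mathcal A^{-1}\lesssim\mathcal C^{-1}\lesssim\Lambda\mathcal A^{-1},\qquad\text{and so}\qquad\kappa(\mathcal C^{-1}\mathcal A)\lesssim\Lambda.$$

*Apart from the solver for $A$, set-up and storage are $O(N)$. One application of $\mathcal C^{-1}$ takes $O(N)$ operations and $\nu\lessapprox p^{9/10}$ solutions of systems with $A$. All constants are absolute.*

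*Proof.* If $F(w)=0$, then on each triangle $w_0$ is constant and the other components vanish. Since $Rw\in V$, we get $w=0$. Thus $F$ is positive definite. The families with zero trace and the range of $\mathcal E$ are $F$-orthogonal complements in $W$, so

$$F^{-1}=(F^\circ)^{-1}+\mathcal E\tilde S^{-1}\mathcal E^t.$$

By (3.2), $\mathcal C^{-1}\simeq RF^{-1}R^t$. Theorem 4.1, (2.2) and (3.1) now give the bounds.

Set-up and storage are covered by Lemmas 4.2 and 5.3. The maps $R$, $\mathcal E$, their transposes and $(F^\circ)^{-1}$ are each applied once, at the cost $O(N)$. The $\nu$ inner steps cost $\lessapprox np^{19/10}$ operations apart from the systems with $A$, and this is $O(N)$. □

For $A$ we use the theorem of Koutis and Miller [14]: a symmetric diagonally dominant system of order $k$ with a planar graph can be solved with relative error $\tau_0$ in the energy norm in $O(k\log(2/\tau_0))$ operations.

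**COROLLARY 6.2.** *Assume in addition that $\mathbf a$ and $b$ are constant on each triangle. Given $\mathbf f$ and $0<\tau<1$, the system $\mathcal A\mathbf u=\mathbf f$ of Section 3 can be solved with relative error $\tau$ in the energy norm in $C(\Lambda)N\log(2/\tau)$ arithmetic operations, set-up included.*

*Proof.* We have to control the effect of inexact solutions with $A$. Let $G\le c_0\tilde S^{-1}$ be the upper bound of Theorem 5.2. The Chebyshev recursion has the form

$$x_{k+1}=x_{k-1}+\theta_k\big(x_k-x_{k-1}+\theta G(\mathbf r-\tilde Sx_k)\big),\qquad1\le\theta_k\le2,\quad0<\theta\le2/c_0.$$

Since $PA^{-1}P^t\le c_0\tilde S^{-1}$, a coarse solution of accuracy $\tau_0$ changes $\theta G(\mathbf r-\tilde Sx_k)$ by at most $2\tau_0\|\tilde S^{-1}\mathbf r-x_k\|_{\tilde S}$ in the $\tilde S$-norm. Each step magnifies earlier errors by at most a constant. So $x_\nu$ changes by at most $C^\nu\tau_0\|\tilde S^{-1}\mathbf r\|_{\tilde S}$.

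Choose $\tau_0=cC^{-\nu}/\Lambda$. Since $\|R\mathcal Ez\|_{\mathcal A}^2\lesssim\Lambda\tilde S(z)$, the vector $\mathcal C^{-1}\mathcal A\mathbf v$ is then computed with an error $\lesssim c\|\mathbf v\|_{\mathcal A}$. If $c$ is a small absolute constant, the preconditioned Richardson iteration with step $1/(C\Lambda)$ still contracts by a factor $1-c'/\Lambda$, with $c'>0$ absolute. Hence $O(\Lambda\log(2/\tau))$ steps suffice.

In each step the product with $\mathcal A$ costs $O(N)$. The coarse solutions cost $O(\nu(\nu+\log\Lambda)\,n\log p)$, which is $O(N\log2\Lambda)$ because $\nu^2\lessapprox p^{9/5}$. □

We note some cases in which the assumptions hold.

*Case* (i): $\mathbf a=aI$, with $a>0$ and $b\ge0$ constant on each triangle. Let $e,e'$, with $|e|\le|e'|$, be the edges at the largest angle $\theta_T$ of $T$. The form $(e\cdot\xi)^2/|e|^2+(e'\cdot\xi)^2/|e'|^2$ has the eigenvalues $1\pm\cos\theta_T$. So (2.1) holds with $\varepsilon=|e|^2/|e'|^2$ and

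$$\Lambda=\max_T\frac{1+|\cos\theta_T|}{1-|\cos\theta_T|}.$$

Since $\theta_T\ge\pi/3$, this gives the result stated in the abstract.

*Case* (ii): as in Case (i), with no angle above $\pi/2$, as assumed in [2]. Then $\Lambda\le3$. The condition number and the work per node and digit are bounded by absolute constants.

*Case* (iii): $\mathbf a$ is a positive definite matrix, and $\mathbf a$ and $b$ are constant on each triangle. Case (i) applies with lengths and angles measured in the metric $\mathbf a^{-1}$. For right triangles whose legs follow the principal axes of $\mathbf a$, we get $\Lambda=1$ for any anisotropy ratio.

*Case* (iv): variable coefficients. If they vary by at most a fixed factor within each triangle, $\Lambda$ is multiplied by that factor, and Theorem 6.1 applies. The cost of a product with $\mathcal A$ must then be counted separately.

**7. Conclusions and Comparisons With Other Methods.** The dependence on $p$ in the bounds of [2] cannot be removed by estimating the element constant $\gamma_T$ more carefully. Take the Laplace operator on a right triangle with legs $e,e'$, and let $Iu$ be the linear interpolant of $u\in P_p(T)$. The number $e\cdot\nabla Iu$ is the mean of $e\cdot\nabla u$ along $e$. The trace inequality of [22] therefore gives

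$$\int_T(e\cdot\nabla Iu)^2\le\frac{p(p+1)}2\int_T(e\cdot\nabla u)^2,$$

and likewise for $e'$. Equality holds for $u=trv(r)$, where $v$ is the kernel polynomial of degree $p-1$ at $r=1$ for the weight $r$. Hence $1/(1-\gamma_T^2)$, which is the squared energy norm of $I$, tends to $p(p+1)/2$ as $|e|/|e'|\to0$. Even with exact diagonal blocks, the bounds of [2] are then of order $p^2$, whereas the bound of Theorem 6.1 is constant.

On shape-regular triangles, substructuring gives the condition number $O(1+\log^2p)$ [5], also uniformly in the reaction coefficient [1]. Exact solutions on vertex patches give a bounded condition number [19]. This has been extended to variable degrees and, under conditions on their arrangement, to coefficient jumps [15]. Pazner [17] obtains a bound independent of $p$ from a low-order refined problem, with local element solutions for the transfer to the polynomial space. Sparse element matrices on triangles go back to [7]. The solvers of [9] need $O(p^3)$ operations per element in the plane.

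For tensor product elements, there are optimal preconditioners for the element interior [6], solvers on rectangles that are optimal up to logarithms [12], and polylogarithmic condition numbers on boundary layer meshes [21]. None of these results gives bounded work per node on triangles.

Our result concerns the order of complexity. We have not optimized the constants, which may be large, and we report no numerical tests. The conversion in Lemma 2.1(b) passes through monomials and would need a stable replacement in floating point arithmetic. We have not treated tetrahedra, or angles tending to $\pi$ in the metric $\mathbf a^{-1}$.

**References**

1. M. Ainsworth & S. Jiang, "Uniform substructuring preconditioners for high order FEM on triangles and the influence of nodal basis functions," *SIAM J. Numer. Anal.*, v. 62, 2024.
2. O. Axelsson & I. Gustafsson, "Preconditioning and two-level multigrid methods of arbitrary degree of approximation," *Math. Comp.*, v. 40, 1983, pp. 219–242.
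3. O. Axelsson & A. Padiy, "On the additive version of the algebraic multilevel iteration method for anisotropic elliptic problems," *SIAM J. Sci. Comput.*, v. 20, 1999.
4. O. Axelsson & P. S. Vassilevski, "Algebraic multilevel preconditioning methods. I," *Numer. Math.*, v. 56, 1989.
5. I. Babuška, A. Craig, J. Mandel & J. Pitkäranta, "Efficient preconditioning for the $p$-version finite element method in two dimensions," *SIAM J. Numer. Anal.*, v. 28, 1991.
6. S. Beuchler, R. Schneider & C. Schwab, "Multiresolution weighted norm equivalences and applications," *Numer. Math.*, v. 98, 2004.
7. S. Beuchler & J. Schöberl, "New shape functions for triangular $p$-FEM using integrated Jacobi polynomials," *Numer. Math.*, v. 103, 2006.
8. A. Bostan, B. Salvy & É. Schost, "Fast conversion algorithms for orthogonal polynomials," *Linear Algebra Appl.*, v. 432, 2010.
9. P. D. Brubeck, P. E. Farrell, R. C. Kirby & C. Parker, *Fast Solvers for the High-Order FEM Simplicial de Rham Complex*, arXiv:2506.17406.
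10. V. S. Chelyshkov, "Alternative orthogonal polynomials and quadratures," *Electron. Trans. Numer. Anal.*, v. 25, 2006.
11. A. George, "Nested dissection of a regular finite element mesh," *SIAM J. Numer. Anal.*, v. 10, 1973.
12. K. Knook, S. Olver & I. P. A. Papadopoulos, "Quasi-optimal complexity $hp$-FEM for the Poisson equation on a rectangle," *IMA J. Numer. Anal.*, 2025.
13. V. G. Korneev & S. Jensen, "Domain decomposition preconditioning in the hierarchical $p$-version of the finite element method," *Appl. Numer. Math.*, v. 29, 1999.
14. I. Koutis & G. L. Miller, "A linear work, $O(n^{1/6})$ time, parallel algorithm for solving planar Laplacians," *Proc. 18th ACM-SIAM Symposium on Discrete Algorithms*, 2007.
15. S. Li & W. Zheng, *Owner-Selected Bubble Transforms and Coefficient-Robust Schwarz Preconditioners for Variable-Degree hp Finite Elements*, arXiv:2606.03141.
16. S. V. Nepomnyaschikh, "Mesh theorems on traces, normalizations of function traces and their inversion," *Soviet J. Numer. Anal. Math. Modelling*, v. 6, 1991.
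17. W. Pazner, *The High-Order Finite Element Duffy de Rham Complex and Low-Order-Refined Preconditioning*, arXiv:2604.00148.
18. V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, v. 60, 1999.
19. J. Schöberl, J. M. Melenk, C. Pechstein & S. Zaglmayr, "Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements," *IMA J. Numer. Anal.*, v. 28, 2008.
20. C. Schwab, *p- and hp-Finite Element Methods*, Oxford University Press, 1998.
21. A. Toselli & X. Vasseur, "Domain decomposition preconditioners of Neumann–Neumann type for $hp$-approximations on boundary layer meshes in three dimensions," *IMA J. Numer. Anal.*, v. 24, 2004.
22. T. Warburton & J. S. Hesthaven, "On the constants in $hp$-finite element trace inverse inequalities," *Comput. Methods Appl. Mech. Engrg.*, v. 192, 2003.
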